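# The Limits of Type II Spiking in the Saturated Axonal Wave Oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove sharp limits on Type II spiking in the amplitude equation that Galinsky and Frank proposed for the action potential, $\dot a=(\gamma+i\omega)a+\beta'|a|^2+\beta a^2-\alpha a|a|$. Type II means that the firing rate stays above a positive fraction of $\omega$ as $\gamma/\omega$ varies. All results assume $\gamma,\omega>0$, $\beta\ne\beta'^*$, and the saturated regime $\alpha>|\beta+\beta'^*|$, in which amplitudes remain bounded.

Type II spiking requires $|\beta|>\alpha/2$, and every $\beta$ above this bound produces it for a suitable $\beta'$. It is impossible when the lag $\Phi$ between the amplitude and phase modulations lies in $[0,\pi/2]$. At every other lag, with $\alpha$ and a nonzero amplitude modulation fixed, it occurs once the phase modulation is strong enough. Both limits rest on a sharp count: the equation has at most two periodic orbits, and at most one is attracting.

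The positive lower bound on the firing rate previously proposed for $\Phi=-\pi/2$ fails. At that lag, the rate at which firing stops takes every value in $[0,\omega)$ as the coefficients vary.

## I. Introduction

Neurons are commonly classified by how slowly they can fire [1, 2]. A Type I cell sustains arbitrarily low rates, whereas a Type II cell falls silent before its rate drops below a positive minimum. Any proposed mechanism for the action potential has to account for both. Galinsky and Frank [3] describe the spike as a nonlinear electric wave in an anisotropic membrane. Building on [4], they reduce its dynamics to

$$
\frac{da}{dt}=(\gamma+i\omega)a+\beta' aa^*+\beta a^2-\alpha a|a|. \tag{1}
$$

The membrane voltage controls the criticality parameter $\mu=\gamma/\omega$. The coefficients $\beta,\beta'$ determine an amplitude modulation $R_a$, a phase modulation $R_\phi$, and a lag $\Phi$ between them.

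In [3], firing is taken to stop at the value $\mu_c$ where nonzero equilibria appear. The rate is estimated by freezing the amplitude, which gives

$$
\omega_s\approx\omega\sqrt{1-\nu^2\mu^2/\mu_c^2}. \tag{2}
$$

The lags $\Phi=0,\pi$ have $\nu=1$ and are assigned to Type I. The lag $\Phi=-\pi/2$, considered for $R_a\ll\alpha$, has $\nu=\alpha/(\alpha+R_a)$. It is assigned to Type II, with minimum rate $\omega\sqrt{1-\nu^2}$. A periodic orbit can, however, survive the appearance of equilibria. To decide the type one must follow that orbit until it disappears, and this requires knowing which other periodic orbits exist.

Counting periodic orbits in systems of this form leads to Abel equations [5]. Many available bounds assume that some combination of the coefficients keeps one sign [6, 7]. The closest results without such an assumption are those of Yu, Chen and Liu on the Josephson equation [8] and of Yu, Huang and Liu [9]. The latter treat $\rho'=G\rho^3+F\rho^2$, where $G$ has two zeros per period and $F/G$ is monotone between them. They show that nonzero cycles are at most double and then vary a rotation parameter. We follow that strategy. Their theorem does not apply as it stands, because the Abel equation of (1) has a linear term and, for $\mu>\mu_c$, a cubic coefficient with four sign changes. We obtain the multiplicity bound from a convex curve associated with the variational equation.

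For $\gamma,\omega>0$, $\alpha>R_a$ and $R_\phi>0$, this gives an exact criterion for the type and two sharp limits. Type II spiking requires $|\beta|>\alpha/2$, and it requires $\Phi\notin[0,\pi/2]$. Of the assignments drawn from (2), the one for $\Phi=0$ is correct. The lag $\Phi=\pi$ is Type II for large $R_\phi$ when $R_a>0$. The lag $\Phi=-\pi/2$ can be of either type, and its rate has no positive lower bound in terms of $\omega$, $\alpha$ and $R_a$, even among its Type II cases.

## II. Theory

We first write (1) as a flow on a cylinder and locate its equilibria. We then count the periodic orbits and follow the stable one as $\mu$ increases. The way it disappears determines the type, and the limits on the coefficients and on the firing rate follow from this.

### A. The amplitude equation

Multiplying $a$ by a constant phase multiplies $\beta$ and $\beta'^*$ by a common phase. We may therefore arrange that $\beta-\beta'^*=iR_\phi$ and $\beta+\beta'^*=R_ae^{-i\Phi}$, with $R_a,R_\phi\ge0$. For $a=Ae^{i\phi}$, equation (1) takes the form used in [3],

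$$
\frac{dA}{dt}=\gamma A+A^2[R_a\cos(\phi-\Phi)-\alpha],\qquad
\frac{d\phi}{dt}=\omega+AR_\phi\cos\phi. \tag{3}
$$

Throughout the paper we assume

$$
\gamma,\omega>0,\qquad \alpha>R_a,\qquad R_\phi>0. \tag{4}
$$

The saturation condition $\alpha>R_a$ makes the amplitude bound $\gamma/(\alpha-R_a)$ of [3] finite and positive. When $\mu$ varies, $\alpha,\beta,\beta'$ are held fixed.

Set $x=\phi-\pi$, $u=\omega/A$, $v=\ln u$ and $d\tau=A\,dt$. With $b=R_a\cos\Phi$ and $c=R_a\sin\Phi$, define

$$
p(x)=\alpha+b\cos x+c\sin x>0,\qquad h(x)=-R_\phi\cos x,\qquad y=u+h(x).
$$

From now on, dots denote derivatives in $\tau$ and primes on functions denote derivatives in their argument. Equation (3) becomes

$$
\dot x=y,\qquad \dot v=p-\mu u. \tag{5}
$$

The special case $b=0$, $c=-2R_\phi$ is Zhukovsky's glider with thrust [10].

Three combinations of the coefficients will recur:

$$
g=p+\mu h,\qquad f_m=h'+mh,\qquad \sigma=p-h'=g-f_\mu. \tag{6}
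$$

The function $\sigma$ does not depend on $\mu$. Since $2\beta=b+i(R_\phi-c)$,

$$
\sigma=\alpha+b\cos x-(R_\phi-c)\sin x,\qquad \min\sigma=\alpha-2|\beta|. \tag{7}
$$

We embed (5) in the family

$$
\dot x=y,\qquad \dot v=g-my, \tag{8}
$$

where $g$ is held fixed and $m$ is any real number. The choice $m=\mu$ recovers (5). In the region $y>0$, orbits of (8) are graphs satisfying

$$
v'=\frac gy-m, \tag{9}
$$

or equivalently

$$
(y^2)'=2ug+2y(h'-mu). \tag{10}
$$

The Abel equation mentioned in the Introduction is $\rho'=gh\rho^3-(g+f_m)\rho^2+m\rho$, with $\rho=1/y$.

### B. Equilibria and the critical point

The equilibria of (8) are the points where $y=g=0$. At each of them the Jacobian has

$$
\det=-ug',\qquad \operatorname{tr}=f_m. \tag{11}
$$

For $m=\mu$ the trace is therefore $-\sigma$.

The function $g$ is positive for $0<\mu<\mu_c$, where

$$
\mu_c=\frac{b+\sqrt{\alpha^2-c^2}}{R_\phi} \tag{12}
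$$

is the critical value found in [3]. At $\mu_c$ it has a double zero $x_c\in(-\pi/2,\pi/2)$, with $\sin x_c=-c/\alpha$. For $\mu>\mu_c$ we have $g(x_c)<0$, while $g>0$ wherever $h\ge0$. Hence $g$ has two simple zeros

$$
-\pi/2<x_r<x_c<x_s<\pi/2
$$

and is negative between them. The equilibrium over $x_s$ is a saddle. The one over $x_r$ has positive determinant, and we call it the rest state. At $\mu=\mu_c$ we set $x_s=x_c$.

#### 1. Curves that touch $y=0$

Suppose that $y\ge0$ and $u>0$ on an open interval, and that $y^2$ is a $C^1$ solution of (10). At a zero of $y$ the function $y^2$ has a minimum, so $g=0$ there. The zeros of $y$ are thus isolated and correspond to equilibria. The graph on the left is an orbit tending to the equilibrium as $\tau\to+\infty$. The graph on the right tends to it as $\tau\to-\infty$.

This cannot happen when the determinant is positive. Such an equilibrium is a sink, a source, or has purely imaginary eigenvalues. In the last case any orbit tending to it must wind around it. We have shown:

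> **(T)** At every zero of such a function $y$, we have $g=0$ and $g'\ge0$, and $\int dx/y$ diverges.

The argument uses only that $g$ and $h$ are smooth and that the zeros of $g$ are isolated.

#### 2. The signs of the traces

Let $\mu>\mu_c$. On $(-\pi/2,\pi/2)$ we have $f_m=R_\phi\cos x\,(\tan x-m)$, which leaves two possibilities.

*a. Opposite signs.* Suppose that

$$
f_m(x_r)<0<f_m(x_s). \tag{13}
$$

Every function $f_m-kg$ then changes sign on each of the two arcs between $x_r$ and $x_s$. A nonzero trigonometric polynomial of degree at most one has at most two zeros per period, counted with multiplicity. So every nontrivial combination of $f_m$ and $g$ has exactly two zeros, both simple. Their Wronskian therefore never vanishes, and evaluating it at $x_s$ gives

$$
W=f_mg'-gf_m'>0. \tag{14}
$$

*b. All other cases.* If (13) fails, then $f_m(x_r)f_m(x_s)\ge0$ and the two values are not both zero. The function

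$$
\ell(x)=\frac{f_m(x_r)[1-\cos(x-x_s)]+f_m(x_s)[1-\cos(x-x_r)]}{1-\cos(x_s-x_r)}
$$

keeps one sign and has at most one zero per period. The difference $f_m-\ell$ vanishes at $x_r$ and $x_s$, so it is a multiple of $g$. Thus, for some constant $k$,

$$
f_m-kg=\ell. \tag{15}
$$

### C. Periodic orbits

#### 1. Spike trains and subthreshold oscillations

We call a periodic orbit a *spike train* if it goes around the cylinder, that is, around $a=0$. Any other periodic orbit is a *subthreshold oscillation*. Two facts about (8) determine their shapes. First, $y>0$ wherever $h\ge0$. Second, $\dot y=ug$ on $y=0$, so along a periodic orbit $x$ has strict maxima where $g<0$ and strict minima where $g>0$.

A spike train has $y>0$ everywhere. This is familiar for homogeneous nonlinearities [11], and the proof is short. Lift the orbit to the plane and follow it from $x=-\pi/2$. If $y$ first vanished at $x_1<\pi/2$, the orbit would turn into the region below the arc just traversed. The flow enters that region through both vertical sides, so the orbit could never reach $\pi/2$.

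Spike trains are therefore exactly the $2\pi$-periodic solutions of (9) with $y>0$. Since $dt=u\,d\tau/\omega$, the normalized firing rate is

$$
\Omega=\frac{\omega_s}{\omega}=2\pi\left(\oint\frac uy\,dx\right)^{-1}. \tag{16}
$$

A subthreshold oscillation lies over $(-\pi/2,\pi/2)$ and requires $\mu>\mu_c$. Its maxima of $x$ lie on the arc of $y=0$ over $(x_r,x_s)$. This arc is transversal to the flow, so the orbit meets it only once. The orbit thus consists of two graphs, one with $y>0$ and one with $y<0$, over an interval $[l,r]$ with $l<x_r<r<x_s$. It encloses the rest state and no other equilibrium.

#### 2. Nonhyperbolic spike trains

Let $P(s,m)$ be the return map of (9), where $s$ is the initial value of $v$. Along a spike train put

$$
\eta=\frac{\partial v}{\partial s},\qquad X=\frac1\eta,\qquad Y=\frac uy\,X.
$$

Differentiating (9) gives $\eta'/\eta=-gu/y^2$. For $q=u/y$ it also gives $q'/q=(g-f_m-gq)/y$. Consequently

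$$
(X,Y)'=\frac Yy\,(g,\;g-f_m). \tag{17}
$$

Since $Y/X$ is periodic, the multiplier satisfies

$$
\ln P_s=-\oint\frac{gu}{y^2}\,dx=-\oint\frac{g-f_m}{y}\,dx. \tag{18}
$$

For $\mu\le\mu_c$ we have $g\ge0$, so every spike train is hyperbolic and stable.

Now suppose $P_s=1$, so that $\mu>\mu_c$. Then $(X,Y)$ traces a closed curve in the positive quadrant. If (15) held, the periodic function $(1-k)X-Y$ would have derivative $\ell Y/y$ and would be strictly monotone. Hence (13) holds.

By (14) and (17),

$$
X'Y''-Y'X''=(Y/y)^2W>0.
$$

Moreover, $X'$ vanishes exactly twice per period, so the tangent makes one full counterclockwise turn. A closed curve with positive curvature and rotation index one is the positively oriented boundary of a convex region. Call that region $D$.

Write $S=g/(e^v+h)$. Then $S_v=\eta'/\eta$ and $S_{vv}=(1-2q)S_v$. The second variation formula $P_{ss}=P_s\oint S_{vv}\eta\,dx$ [12] and Green's theorem give

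$$
P_{ss}=\oint\Big(1-\frac{2Y}{X}\Big)\,d\Big(\frac1X\Big)
=2\oint\frac{Y}{X^3}\,dX
=-2\iint_D\frac{dX\,dY}{X^3}<0. \tag{19}
$$

Every nonhyperbolic spike train of (8) is therefore a double cycle, always with the same sign of $P_{ss}$.

#### 3. The number of spike trains

For $\mu\le\mu_c$ there is at most one spike train. Distinct ones would be ordered graphs, both satisfying $\oint g\,dx/(u+h)=2\pi\mu$, and this is impossible when $g\ge0$.

Let $\mu>\mu_c$ and fix $s>\ln|h(x_s)|$. We show that exactly one value $m=M(s)$ makes the solution with $v(x_s)=s$ a spike train. Starting from $v=s$, integrate (9) forward from $x_s-2\pi$ to $x_r$, where $g>0$. Also integrate it backward from $x_s$ to $x_r$, where $g<0$. Both solutions extend up to $x_r$, for three reasons.

- The quantity $v+mx$ increases in the direction of integration, so $u$ stays away from zero.
- Equation (10) gives $|(y^2)'|\le C(1+y^2)$, so $y$ stays bounded.
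- If $y$ approached zero before $x_r$, the term $2ug$ in (10) would force $y^2$ to increase in the direction of integration.

Let $u_+(m)$ and $u_-(m)$ be the forward and backward values at $x_r$. They are continuous in $m$, because the solutions are continuous in $m$ before $x_r$ and $y^2$ is Lipschitz in $x$, locally uniformly in $m$. By comparison, $u_+$ is nonincreasing and $u_-$ is nondecreasing. In addition,

$$
\ln u_+\ge s-m(x_r-x_s+2\pi),\qquad \ln u_-\ge s+m(x_s-x_r).
$$

Hence $u_+=u_-$ for some $m$. The joined solution has $y(x_r)>0$ by (T), so it is a spike train. The value of $m$ is unique because the right side of (9) decreases strictly with $m$.

Since $P_m<0$, the function $M$ is smooth, with $M'=(P_s-1)/|P_m|$. At a critical point, (19) gives $M''=P_{ss}/|P_m|<0$. So $M$ has at most one critical point, which is a maximum. The spike trains of (5) correspond to the solutions of $M(s)=\mu$. Thus, for every $\mu>0$:

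> **(S)** There are at most two spike trains. If there are two, both are hyperbolic, the upper one in $u$ is stable, and the lower one is unstable. A nonhyperbolic spike train is the only spike train for its value of $\mu$.

Appendix 1 shows that there is at most one subthreshold oscillation, that it is repelling, and that it cannot coexist with two spike trains.

### D. The end of spiking

#### 1. The stable branch

We now vary $\mu$ in (5). Spike trains solve

$$
v'=\frac{p-\mu u}{y}, \tag{20}
$$

whose right side decreases strictly with $\mu$. At an extremum of $u$ we have $\mu u=p$. Also $u(0)>R_\phi$, because $y(0)>0$. Every spike train therefore satisfies

$$
\alpha-R_a\le\mu u\le\alpha+R_a,\qquad \mu<\frac{\alpha+R_a}{R_\phi}. \tag{21}
$$

For $\mu<\mu_c$ and large $K$, the annulus $K^{-1}\le u\le K$ is forward invariant and contains no equilibrium. By the Poincaré–Bendixson theorem it contains a periodic orbit, which must be a spike train. Let $\mu_*\ge\mu_c$ be the supremum of the values of $\mu$ that admit a spike train.

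Given $\mu<\mu_*$, take a spike train at a larger parameter value. It is a strict subsolution of (20), and a large constant is a strict supersolution. The displacement $P-s$ passes from positive to negative between them. By (S), a hyperbolic stable spike train $u_\mu$ lies between them, and it is the only stable one. It depends smoothly on $\mu$ and lies above every spike train belonging to a larger parameter value.

Let $\Omega(\mu)$ be its rate. Following [3], we say that the coefficients are of *Type I* if $\inf_{0<\mu<\mu_*}\Omega=0$ and of *Type II* otherwise. These are the spiking classes of [2]. By (16) and (21), $\Omega\to1$ as $\mu\to0$, so the type is decided at $\mu_*$.

#### 2. The two endings

As $\mu\uparrow\mu_*$, the functions $u_\mu$ decrease to a limit $u_*>0$. By (10) and (21), the functions $y_\mu^2$ are uniformly Lipschitz. The convergence is therefore uniform, and $y_*^2$ is a $C^1$ solution of (10) with $m=\mu=\mu_*$.

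*a. A fold.* If $y_*>0$ everywhere, the limit is a spike train and $\Omega$ has a positive limit. This spike train is nonhyperbolic, since otherwise it would persist beyond $\mu_*$. Hence $\mu_*>\mu_c$ and (13) holds. In particular $\sigma(x_s)<0$.

Condition (13) says that $g$ is negative at $x=\arctan\mu_*$. Written out, this is

$$
\mu_*(R_\phi-c)>b+\alpha\sqrt{1+\mu_*^2}. \tag{22}
$$

By (19), the limiting orbit is semistable and splits into two spike trains just below $\mu_*$.

*b. A loop through an equilibrium.* If $y_*$ vanishes somewhere, (T) shows that it vanishes only at $x_s$ and that $\oint dx/y_*=\infty$. Monotone convergence gives $\oint dx/y_\mu\to\infty$, so $\Omega\to0$. Stability and (18) give $\oint\sigma\,dx/y_\mu>0$. Since $1/y_\mu$ stays bounded outside any neighborhood of $x_s$, this forces $\sigma(x_s)\ge0$. No spike train exists at $\mu_*$, since it would have $0<y\le y_*$.

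Together with Appendix 1, this proves the following.

> **Result 1.** Under (4), equation (1) has at most two periodic orbits. There is a value $\mu_*\in[\mu_c,(\alpha+R_a)/R_\phi]$ such that exactly one periodic orbit is attracting for $\mu<\mu_*$, and none is attracting for $\mu\ge\mu_*$. The attracting orbit is a spike train, and its terminal rate $\Omega_*=\lim_{\mu\uparrow\mu_*}\Omega$ exists. The following are equivalent:
>
> - the coefficients are of Type II;
> - $\Omega_*>0$;
> - $\sigma(x_s)<0$ at $\mu=\mu_*$;
> - a nonhyperbolic spike train exists for some $\mu$.

For the last item, (S) and the existence of $u_\mu$ show that a nonhyperbolic spike train can occur only at $\mu_*$, where it must be $u_*$.

By (11) and (13), the rest state is stable at the fold. Every Type II case therefore fires beyond $\mu_c$ and has a range of $\mu$ in which rest and firing are both stable.

### E. Limits on Type II spiking

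#### 1. The least quadratic coefficient

By Result 1, Type II spiking requires $\sigma$ to be negative somewhere. By (7), this means $|\beta|>\alpha/2$.

To see that the bound is sharp, take $\Phi=-\pi/2$. Then $2|\beta|=R_a+R_\phi$, and $\sin x_s\ge\sin x_c=R_a/\alpha$. For every $\mu\ge\mu_c$,

$$
\sigma(x_s)=\alpha-(R_a+R_\phi)\sin x_s\le\alpha-\frac{R_a(R_a+R_\phi)}{\alpha}. \tag{23}
$$

Given any $\beta$ with $|\beta|>\alpha/2$, choose

$$
\frac{\alpha^2}{2|\beta|}<R<\alpha,\qquad \beta'=\Big(\frac{R}{|\beta|}-1\Big)\beta^*.
$$

Then $R_a=R$, $R_\phi=2|\beta|-R$ and $\Phi=-\pi/2$. The coefficients satisfy (4), and the right side of (23) is negative.

> **Result 2.** Fix $\alpha>0$ and $\beta\in\mathbb C$. Some $\beta'$ compatible with (4) gives Type II spiking if and only if $|\beta|>\alpha/2$. Under (4) with $\Phi=-\pi/2$, the coefficients are of Type I if $\alpha\ge R_a+R_\phi$ and of Type II if $\alpha^2<R_a(R_a+R_\phi)$.

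In particular, the bound of two periodic orbits in Result 1 is attained.

#### 2. The forbidden lags

Let $\Phi\in[0,\pi/2]$, so that $b,c\ge0$. By (22), a fold would require $\mu R_\phi>\alpha+b$. We show that no spike train exists for such $\mu$.

Write (20) as

$$
v'=\frac{c\sin x+E(x,u)}{u+h},\qquad E(x,u)=\alpha+b\cos x-\mu u.
$$

Here $E<0$ whenever $u>R_\phi$. On $[-\pi,0]$ it follows that $v'<0$ whenever $u>R_\phi$. A spike train has $u(0)>R_\phi$, so integrating backward gives $u>R_\phi$ on all of $[-\pi,0]$.

Both $h$ and $E$ are even in $x$. On $[0,\pi]$, the reflected function $\tilde v(x)=v(-x)$ therefore satisfies

$$
\tilde v'=\frac{c\sin x-E(x,\tilde u)}{\tilde u+h}
>\frac{c\sin x+E(x,\tilde u)}{\tilde u+h}.
$$

It is a strict supersolution with $\tilde v(0)=v(0)$. Hence $v(-\pi)=\tilde v(\pi)>v(\pi)$, which contradicts periodicity. These lags are always of Type I.

#### 3. The remaining lags

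Fix $\alpha>R_a>0$. Every lag outside $[0,\pi/2]$ has $c<0$ or $b<0$.

If $c<0$, then $\sin x_s\ge|c|/\alpha$, and so

$$
\sigma(x_s)\le\alpha+R_a-R_\phi|c|/\alpha.
$$

The coefficients are of Type II as soon as $R_\phi>\alpha(\alpha+R_a)/|c|$.

To treat $b<0$ and to find the limiting terminal rate, put $\epsilon=1/R_\phi$, $U=\epsilon u$ and $\lambda=\mu R_\phi$. Equation (20) becomes

$$
(\ln U)'=\epsilon\,\frac{p-\lambda U}{U-\cos x}.
$$

Its return map at $x=0$ changes $\ln U$ by $2\pi\epsilon Q(U,\lambda,\epsilon)$. The function $Q$ is smooth up to $\epsilon=0$ when $U$ ranges over a compact subset of $(1,\infty)$ and $\lambda$ is bounded. Write $U=1/\sin\vartheta$ with $0<\vartheta<\pi/2$. Using $\oint dx/(U-\cos x)=2\pi/\sqrt{U^2-1}$, we obtain at $\epsilon=0$

$$
Q=\frac{\Lambda(\vartheta)-\lambda}{\cos\vartheta},\qquad
\Lambda(\vartheta)=\alpha\sin\vartheta+b(1-\cos\vartheta),\qquad
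\Omega=\cos\vartheta. \tag{24}
$$

*a. The case $b<0$.* The function $\Lambda$ has a nondegenerate maximum, of value $\sqrt{\alpha^2+b^2}+b$, at $\cos\vartheta=|b|/\sqrt{\alpha^2+b^2}$. There $Q=Q_U=0$ and $Q_\lambda Q_{UU}\ne0$. By the implicit function theorem, a nonhyperbolic spike train persists for small $\epsilon>0$. Result 1 identifies it as the end of a Type II branch.

*b. The case $b\ge0$.* We show that $\Omega_*\to0$. It is enough to consider a sequence of Type II cases with $\epsilon\to0$. By (12) and (21), $\lambda$ and $U$ at the fold stay between positive constants. Pass to a subsequence along which $\lambda$ and $U(0)$ converge. Since $\Lambda'>0$, the limit of $U(0)$ cannot exceed $1$. Thus $z=U-\cos x$ has $z(0)\to0$.

The equation $(z^2)'=2\epsilon U(p-\lambda U)+2z\sin x$ shows that $\sqrt{z^2+\epsilon}$ is uniformly Lipschitz. Hence $z(x)\le o(1)+C|x|$ and $\oint U\,dx/z\to\infty$, as required.

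> **Result 3.** Fix $\alpha>R_a>0$ and $\Phi$ modulo $2\pi$. If $\Phi\in[0,\pi/2]$, the coefficients are of Type I for every $R_\phi>0$. For every other $\Phi$, they are of Type II for all sufficiently large $R_\phi$. In all cases,
> $$
> \lim_{R_\phi\to\infty}\Omega_*=\frac{\max(0,-R_a\cos\Phi)}{\sqrt{\alpha^2+R_a^2\cos^2\Phi}}. \tag{25}
> $$

### F. Spike rate analysis

#### 1. The attainable terminal rates

The terminal rate is continuous in $(\alpha,b,c,R_\phi)$ throughout the region (4). At a Type II point, let $P(s,\mu)$ denote the return map of (20). The equations $P=s$, $P_s=1$ have Jacobian determinant $-P_\mu P_{ss}\ne0$ in $(s,\mu)$. The fold therefore persists and its rate varies smoothly.

For continuity at Type I points, suppose that Type II coefficients converge within (4) while $\Omega_*$ stays bounded away from zero. By (10), (12) and (21), a subsequence of the fold orbits converges uniformly. Fatou's lemma gives $\oint dx/y<\infty$ for the limit, so $y>0$ by (T). The limit is a nonhyperbolic spike train, and the limiting coefficients are of Type II. Thus $\Omega_*\to0$ on approach to any Type I point.

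Now take $\Phi=-\pi/2$ and fix $\alpha>R_a>0$. By Result 2, small $R_\phi$ gives Type I and large $R_\phi$ gives Type II. Continuity gives arbitrarily small positive terminal rates in between.

At the other extreme, Appendix 2 treats the same lag with $R_\phi=1$, $R_a=n^2$ and $\alpha=n^2+\delta$, for fixed $0<\delta<1/2$. It proves that

$$
\liminf_{n\to\infty}\Omega_*\ge1-2\delta. \tag{26}
$$

The coefficients satisfying (4) at this lag form a connected set, so we obtain the following.

> **Result 4.** Under (4) with $\Phi=-\pi/2$, the terminal rate $\Omega_*$ takes every value in $[0,1)$. For each fixed $\alpha>R_a>0$, it takes arbitrarily small positive values as $R_\phi$ varies.

#### 2. Comparison with the frozen amplitude estimate

For $\Phi=0$, the interval in Result 1 is a single point. Firing ends exactly at $\mu_c$ with zero rate, as stated in [3].

For $\Phi=\pi$ and $R_a>0$, letting $R_\phi\to\infty$ gives

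$$
\Omega_*\to\frac{R_a}{\sqrt{\alpha^2+R_a^2}},\qquad
\frac{\mu_*}{\mu_c}\to\frac{\sqrt{\alpha^2+R_a^2}-R_a}{\alpha-R_a}.
$$

The second limit is unbounded as $R_a\uparrow\alpha$. Firing can therefore persist to an arbitrarily large multiple of $\mu_c$.

For $\Phi=-\pi/2$, the proposed minimum rate fails even at $\mu=\mu_c$. With $b=0$ and $\lambda=\sqrt{\alpha^2-R_a^2}$, the function $Q$ in (24) has a simple stable zero. It gives $\Omega(\mu_c)\to R_a/\alpha$ as $R_\phi\to\infty$. This is smaller than $\sqrt{1-\nu^2}$ whenever $0<R_a\le\alpha/2$.

#### 3. The role of the Hopf bifurcation

A Hopf bifurcation requires $f_\mu(x_r)=0$, that is, $x_r=\arctan\mu>0$. Since $x_r<x_c$, this forces $\sin\Phi<0$. The Type II examples at $\Phi=\pi$ therefore have no Hopf bifurcation at any $\mu>0$. When one does occur, the small oscillation it creates is subthreshold and hence repelling.

## III. Conclusion

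In the saturated regime (4), the wave oscillator supports both types of spiking. Its unique attracting spike train ends either in a loop through an equilibrium or in a fold with a second spike train. The sign of the trace at the saddle or saddle-node decides between the two.

This criterion shows how far the Type II mechanism of [3] can be extended. It reaches every $\beta$ with $|\beta|>\alpha/2$ and every lag outside $[0,\pi/2]$, and no others. At $\Phi=-\pi/2$, no positive function of $\omega$, $\alpha$ and $R_a$ can replace the proposed minimum rate.

We have not found a closed formula for the boundary between the types when all coefficients are prescribed, nor decided whether $\Omega_*$ can reach or exceed $1$. The numerical example in [3] has $\Phi=-\pi/2$, $R_\phi=1$ and $\alpha=R_a=3$, so it lies on the edge of (4) and is not covered. With the same $\beta$ and $\beta'$, Result 2 gives Type II for $3<\alpha<\sqrt{12}$ and Type I for $\alpha\ge4$. All of these statements concern equation (1) itself and do not depend on its derivation from membrane electrodynamics.

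## Appendix

### 1. Subthreshold oscillations

Work with (8) for $\mu>\mu_c$. Let $V$ be its vector field in the $(x,v)$ plane, and put $w=v+mx$. Then

$$
\dot w=g,\qquad \operatorname{div}V=f_m-my,\qquad
\operatorname{div}\big(e^{mx-kw}V\big)=e^{mx-kw}(f_m-kg).
$$

If (15) holds, Dulac's criterion excludes subthreshold oscillations. We may therefore assume (13). The rest state is then a hyperbolic sink, and the saddle has positive trace.

On a subthreshold oscillation, $\oint g\,d\tau=\oint y\,d\tau=0$. For any constant $k$, the logarithm of its multiplier is thus

$$
\chi=\oint(f_m-kg)\,d\tau.
$$

*a. Comparison of nested orbits.* We use the comparison method of Zhang [13]. Suppose that $\Gamma_2$ surrounds $\Gamma_1$ and that $\chi_1\ge0$. We claim that $\chi_2>\chi_1$.

By (14), the function $\psi=f_m/g$ decreases strictly between its poles. Let $[l,r]$ be the range of $x$ on $\Gamma_1$, and choose $k=\psi(l)$. On $(x_r,x_s)$, $\psi$ decreases from $+\infty$ to $-\infty$, so it equals $k$ at one point $r_0$. Within $(-\pi/2,x_s)$, the function $f_m-kg$ is negative on $(l,r_0)$ and positive outside $[l,r_0]$. Since $\chi_1\ge0$, we have $r_0<r$. Compare the two integrals in three parts.

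- Over $(l,r_0)$, we have $d\tau=|dx|/|y|$. Each branch of $\Gamma_2$ has larger $|y|$ than the corresponding branch of $\Gamma_1$, so its contribution is less negative.
- Over $x>r_0$, each orbit is a graph over $w$, and the integrand is $(k-\psi(x))\,|dw|$. The factor $k-\psi$ is positive and increasing. The arc of $\Gamma_2$ covers a larger interval of $w$ and lies farther to the right, so it contributes more.
- Over $x<l$, only $\Gamma_2$ contributes, and its contribution is positive.

This proves the claim.

*b. Uniqueness and instability.* If subthreshold oscillations exist, there is an innermost one, $\Gamma_1$, because the rest state is a sink. It repels on its inner side, so $\chi_1\ge0$. By analyticity it is isolated.

Suppose that it attracts on its outer side. The family (8) is rotated in the sense of Duff [14], since $V\wedge\partial_mV=-y^2$. The derivative of the return map in $m$ is, up to a nonzero factor, an integral of this quantity with positive weight. It therefore does not vanish. A small change of $m$ in the appropriate direction preserves (13) and produces two nested cycles, the inner with $\chi\ge0$ and the outer with $\chi\le0$. This contradicts the claim.

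Thus $\Gamma_1$ repels on both sides. If another subthreshold oscillation existed, the next one outward would also repel, by the claim. The annulus between them would contain no equilibrium and no periodic orbit, contradicting the Poincaré–Bendixson theorem. So $\Gamma_1$ is unique.

*c. Coexistence.* Suppose that (5) has both $\Gamma_1$ and two spike trains. By (S), the lower spike train is repelling. Choose a point below it, outside $\Gamma_1$, and off the stable manifold of the saddle. Its forward orbit stays in a compact set, because $p>0$ keeps $u$ away from zero.

This orbit cannot tend to an equilibrium or to a periodic orbit. By the Poincaré–Bendixson theorem, its limit set consists of the saddle and homoclinic loops. But a separatrix cycle whose corners are hyperbolic saddles with positive trace is repelling [15]. This contradiction shows that there are at most two periodic orbits in total.

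### 2. Terminal rates close to $\omega$

Take the family in (26) and put $\theta=x-\pi/2\in[-\pi,\pi]$. Then

$$
h=\sin\theta,\qquad p=\delta+n^2(1-\cos\theta),\qquad \mu_c=\sqrt{2\delta n^2+\delta^2}.
$$

For large $n$, Result 2 gives Type II. Set $\mu=\mu_*$, and let $\langle\cdot\rangle$ denote the average in $\tau$ over the fold orbit.

Equation (18) gives $\langle\sigma\rangle=0$, and periodicity gives $\langle\dot v\rangle=0$. Therefore

$$
\mu\langle u\rangle=\langle p\rangle=\langle\cos\theta\rangle=\frac{n^2+\delta}{n^2+1},\qquad
\Omega_*=\frac{\langle y\rangle}{\langle u\rangle}=1+\frac{\langle\mu h\rangle}{\langle p\rangle}. \tag{27}
$$

We have $\oint u\,d\tau>\pi$, because $u/y>1$ where $h<0$. By (27), the period in $\tau$ exceeds $\pi\mu$ and tends to infinity.

*a. The size of $\mu$.* We have $|p'|/p\le n\sqrt{2/\delta}$. Suppose that $\mu>2n\sqrt{2/\delta}$. At $\theta=-\pi$, (21) gives $\mu u\le p$. At a first point of $(-\pi,0)$ with $\mu u=2p$, we would have

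$$
v'=-p/y\le-\mu/2<p'/p.
$$

The ratio $u/p$ would be strictly decreasing there, which is impossible. Hence $\mu|h|<\mu u<2p$ on $(-\pi,0)$. Evaluating at $x_c$, where $p=\mu_c|h|$, gives $\mu<2\mu_c$. In either case $\mu/n$ is bounded. It suffices to prove (26) along subsequences with $\mu/n\to\kappa\ge\sqrt{2\delta}$.

*b. Where the orbit spends its time.* Put $\xi=n\theta$ and $z=ny$. On bounded sets, equation (10) for $z$ converges to the same equation with

$$
h=\xi,\qquad g=\delta+\kappa\xi+\xi^2/2,\qquad m=\kappa.
$$

The zeros of this $g$ are $\xi_r\le\xi_s<0$. Since $|\xi_r|\ge\kappa$ and $\xi_r\xi_s=2\delta$, we have $\kappa\xi_s\ge-2\delta$.

On each compact interval $J\subset(-\infty,\xi_s)$, the functions $z$ are bounded below by a positive constant for large $n$. Otherwise, by (10), a subsequence of $z^2$ would converge near some point of $J$ to a solution of the limiting equation that vanishes there. The only possible zero of $g$ in $J$ is $\xi_r<\xi_s$, where $g'<0$. This contradicts (T). The time spent over $J$ is therefore bounded, and is a vanishing fraction of the period.

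Finally, $p\ge2\xi^2/\pi^2$ and $n^2h^2\le2p$. By (27), the fraction of time with $|\xi|>L$ is $O(L^{-2})$, and $\langle(\mu h)^2\rangle$ is bounded. The Cauchy–Schwarz inequality shows that this part contributes $O(L^{-1})$ to $\langle\mu h\rangle$. For fixed $\varepsilon>0$, the interval $[-L,\xi_s-\varepsilon]$ contributes $o(1)$. On the remaining part, $\mu h\ge\kappa(\xi_s-\varepsilon)-o(1)$. Letting $n\to\infty$, then $L\to\infty$ and $\varepsilon\to0$, gives

$$
\liminf\,\langle\mu h\rangle\ge\kappa\xi_s\ge-2\delta.
$$

Substitution into (27) proves (26).

## References

[1] A. L. Hodgkin, The local electric changes associated with repetitive action in a non-medullated axon, J. Physiol. **107**, 165 (1948).

[2] E. M. Izhikevich, *Dynamical Systems in Neuroscience* (MIT Press, 2007).

[3] V. L. Galinsky and L. R. Frank, The nature of the action potential, arXiv:2401.18051 (2024).

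[4] V. L. Galinsky and L. R. Frank, Neuronal avalanches and critical dynamics of brain waves, arXiv:2111.07479 (2021).

[5] L. A. Cherkas, Number of limit cycles of an autonomous second-order system, Differ. Equ. **12**, 666 (1976).

[6] M. J. Álvarez, A. Gasull, and H. Giacomini, A new uniqueness criterion for the number of periodic orbits of Abel equations, J. Differ. Equ. **234**, 161 (2007).

[7] J. Huang and H. Liang, Limit cycles of planar system defined by the sum of two quasi-homogeneous vector fields, arXiv:1708.07959 (2017).

[8] X. Yu, H. Chen, and C. Liu, The number of limit cycles of Josephson equation, arXiv:2304.13528 (2023).

[9] X. Yu, J. Huang, and C. Liu, Maximum number of limit cycles for Abel equation having coefficients with linear trigonometric functions, arXiv:2309.00510 (2023).

[10] N. N. Bautin and E. A. Leontovich, *Methods and Techniques for the Qualitative Study of Dynamical Systems in the Plane* (Nauka, 1976), in Russian.

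[11] M. Carbonell and J. Llibre, Limit cycles of a class of polynomial systems, Proc. R. Soc. Edinburgh A **109**, 187 (1988).

[12] N. G. Lloyd, A note on the number of limit cycles in certain two-dimensional systems, J. London Math. Soc. **20**, 277 (1979).

[13] Z. Zhang, Proof of the uniqueness theorem of limit cycles of generalized Liénard equations, Appl. Anal. **23**, 63 (1986).

[14] G. F. D. Duff, Limit-cycles and rotated vector fields, Ann. Math. **57**, 15 (1953).

[15] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. (Springer, 2001).
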